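# A Multi-Step Bundle Method with Order-Optimal Ascent among Deterministic First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods of convex minimization evaluate the objective function at points where it increases. We determine how much increase is unavoidable. The setting is deterministic first-order methods in unrestricted dimension, with a Hölder continuous gradient and known problem constants. Every oracle call is counted. For accuracies between the gradient descent rate and the optimal rate, apart from constant factors at the two ends, the orders of the least total increase and of the least single increase are found. For a Lipschitz gradient and an optimal-order number of calls they are $\varepsilon\ln^2(1/\varepsilon)$ and $\varepsilon\ln(1/\varepsilon)$, where $\varepsilon$ is the normalized accuracy. The bounds are attained by a multi-step method with one cutting plane. For a Lipschitz gradient and nonincreasing tolerances $\eta_k$ on the increases, the rate $O(1/k^2)$ is shown to be attainable if and only if $\liminf k^2\eta_k>0$.

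**Keywords:** bundle method, multi-step methods, monotonicity, oracle complexity, convergence rate

## 1 Introduction

Bundle methods [10, 11] and accelerated gradient methods [13] need not decrease the objective function at every point they examine. Yarullin [17] proposed a multi-step method with one cutting plane and an explicitly solvable auxiliary problem. Its iterates satisfy $f(x_{k+1})\le f(x_k)+l/k^2$, where $l>0$ is arbitrary, and its proved rate is $O(1/k)$. This raises the question of how fast a multi-step method can be when the function may increase only slightly.

Nesterov remarks that monotonicity can be too expensive for optimal methods [13, Sect. 2.2]. The monotone accelerated schemes [2, 14], like [17], control only the accepted points. Their rejected points and line search trials are unrestricted. Restarts [15] react after an increase has occurred. The sharp results on long gradient steps [1, 8, 18] restrict the form of the iteration rather than the function values. We know of no earlier sharp bounds on the increase itself.

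In this paper every evaluated point counts. Let the gradient be Hölder continuous with exponent $\nu\in[0,1]$ and constant $H$, and let $R$ bound the initial distance to a solution. Put $E=HR^{1+\nu}$. In $N$ steps, monotone gradient descent reaches an error of order $EN^{-\nu}$, while the best possible order in unrestricted dimension is $EN^{-(1+3\nu)/2}$ [7, 12]. Consider an accuracy between these two:

$$C\,EN^{-(1+3\nu)/2}\le\varepsilon\le10^{-8}EN^{-\nu},$$

where $C$ depends only on $\nu$. Let $Q=EN^{-\nu}/\varepsilon$ be the gain over gradient descent. By Theorems 1 and 3, the least increases that a deterministic method can guarantee in all dimensions are as follows, up to factors depending only on $\nu$.

| Class | Sum of all increases | Largest increase |
|---|---|---|
| $\nu=1$ | $EN^{-2}\ln^2Q$ | $EN^{-2}\ln Q$ |
| $0\le\nu<1$ | $EN^{-1-\nu}Q^{(1-\nu)/(1+\nu)}$ | $EN^{-1-\nu}(\ln Q)^{(1+\nu)/2}$ |

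Thus a method that never goes uphill cannot improve the order of gradient descent, whatever its memory. Yet the optimal rate is reached with all increases together of the order of the final accuracy, times a squared logarithm when $\nu=1$. Theorems 2 and 4 show that, for $\nu=1$, the tolerance $l/k^2$ of [17] is exactly the borderline for the rate $O(1/k^2)$.

## 2 Problem Setting

We consider the problem

$$\min\{f(x):x\in\mathbb R^n\}.\tag{1}$$

The function $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. All its subgradients satisfy $\|f'(x)-f'(y)\|\le H\|x-y\|^\nu$, where $0^0=1$. Denote this class, taken over all $n$, by $\mathcal F_\nu$. The case $\nu=0$ covers nonsmooth Lipschitz functions.

An *$N$-step method* calls an oracle at points $x_0=0,x_1,\dots,x_N$ and receives $f(x_k)$ and $g_k=f'(x_k)$. It then outputs a point $\hat x$, which need not have been evaluated. Each point is an arbitrary deterministic function of the previous answers and of $n,\nu,H,R,N,\varepsilon$.

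Let $f^*=f(x^*)$, $F_k=f(x_k)-f^*$, $d_k=F_{k+1}-F_k$ and $d_k^\pm=\max\{\pm d_k,0\}$. We call $\sum_kd_k^+$ the *total ascent* and $\max_kd_k^+$ the *largest ascent*. Consider the $N$-step methods that guarantee $f(\hat x)-f^*\le\varepsilon$ on $\mathcal F_\nu$. By $S(N,\varepsilon)$ and $P(N,\varepsilon)$ denote the infima, over these methods, of the worst-case total ascent and largest ascent.

Except in Theorem 2, we rescale so that $H=R=1$, and put

$$p=\frac{1-\nu}{1+\nu},\qquad Q=\frac{N^{-\nu}}{\varepsilon},\qquad B=N^{-1-\nu}Q^p=N^{p-2}\varepsilon^{-p}.$$

Since $(2-p)/(1+p)=(1+3\nu)/2$, for every $C\ge1$

$$\varepsilon\ge CN^{-(1+3\nu)/2}\quad\text{implies}\quad B\le\varepsilon/C,\quad Q\le N/C.\tag{2}$$

The Hölder condition gives

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\frac{\|y-x\|^{1+\nu}}{1+\nu}.\tag{3}$$

For $a\ge0$ and $\delta>0$ we have $a^{1+\nu}=(\delta^{-p}a^2)^{(1+\nu)/2}\delta^{(1-\nu)/2}$, whence

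$$a^{1+\nu}\le\delta^{-p}a^2+\delta.\tag{4}$$

Therefore, as in [4], the inequality

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\frac L2\|y-x\|^2+\delta\tag{5}$$

holds for any $\delta>0$ with $L=2\delta^{-p}$. If $\nu=1$, it also holds with $\delta=0$ and $L=H$.

## 3 The Bundle Method

The method works as follows.

**0.** Choose $L,\delta$ satisfying (5), points $x_0,z_0$ and a number $A_0>0$. Put $k=0$.

**1.** Put $u_k=x_k-g_k/L$ and $v_k=z_k-u_k$. Choose a cap $\theta_k\in(0,\infty]$ and set

$$\tau_k=\min\{\theta_k,(2LA_k)^{-1/2}\},\qquad x_{k+1}=\frac{u_k+\tau_kz_k}{1+\tau_k}.$$

**2.** Call the oracle at $x_{k+1}$ and set

$$b_k=\begin{cases}\tau_kA_k,&d_k\le0,\\ 1/(L\tau_k),&d_k>0,\end{cases}\qquad A_{k+1}=A_k+\frac{b_k}2.$$

**3.** Put $c=x_{k+1}$ if $\delta>0$, and $c=x_{k+1}-g_{k+1}/L$ if $\delta=0$. Let $z_{k+1}$ be the projection of $z_k-b_kg_{k+1}$ onto

$$G_k=\{z:\langle g_{k+1},z-c\rangle\le0\}.$$

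**4.** Increase $k$ by one and return to Step 1.

We call iteration $k$ *capped* if $\tau_k=\theta_k$, and *free* otherwise. In both cases

$$A_k\le\frac1{2L\tau_k^2},\qquad \tau_kA_k\le b_k\le\frac1{L\tau_k}.\tag{6}$$

*Remark 1.* The point $z_{k+1}$ minimizes over $G_k$ the sum of the cutting plane at $x_{k+1}$ and $\|z-z_k\|^2/(2b_k)$. So, as in [17], the auxiliary problem is solved by a formula. Unlike [17], the method uses the smoothness constant and has no line search.

*Remark 2.* Step 1 and the potential used below follow the accelerated methods [9, 13]. The factor $1/2$ in Step 2 is the overdamping that yields summable velocities in [3, 16]. What controls the total ascent is the large weight $b_k$ given to a cutting plane obtained after an increase.

Let

$$\Phi_k=A_kF_k+\tfrac12\|z_k-x^*\|^2,\qquad \Psi_K=\Phi_0+\delta\sum_{k<K}\frac{b_k}{\tau_k}.$$

**Lemma 1.** *For every $K$,*

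$$A_KF_K+\sum_{k<K}\left(\frac{b_k}2F_{k+1}+\frac{d_k^+}{2L\tau_k^2}\right)\le\Psi_K.\tag{7}$$

*Proof.* Apply (5) at $x$ to the point $x-(f'(x)-f'(y))/L$, and bound $f$ at that point from below by the cutting plane at $y$. This gives

$$f(x)\ge f(y)+\langle f'(y),x-y\rangle+\frac{\|f'(x)-f'(y)\|^2}{2L}-\delta.\tag{8}$$

Write $g=g_{k+1}$ and $w_k=z_k-x_{k+1}=v_k/(1+\tau_k)$. Then $x_k-x_{k+1}=g_k/L-\tau_kw_k$, and (8) with $x=x_k$, $y=x_{k+1}$ becomes

$$\tau_k\langle g,w_k\rangle\ge d_k-\delta+\frac{\|g_k\|^2+\|g\|^2}{2L}.$$

Hence, for all $b\in[0,1/(L\tau_k)]$,

$$\tfrac12\|w_k-bg\|^2-\tfrac12\|w_k\|^2\le\frac b{\tau_k}(\delta-d_k).\tag{9}$$

Next, $x^*\in G_k$. For $\delta>0$ this follows from convexity. For $\delta=0$, add (8) for the pairs $(x_{k+1},x^*)$ and $(x^*,x_{k+1})$ to get $\langle g,x_{k+1}-x^*\rangle\ge\|g\|^2/L$. So the projection does not increase the distance to $x^*$. By (9) and $\langle g,x_{k+1}-x^*\rangle\ge F_{k+1}$,

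$$\tfrac12\|z_{k+1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2\le-b_kF_{k+1}+\frac{b_k}{\tau_k}(\delta-d_k).$$

Adding the identity

$$A_{k+1}F_{k+1}-A_kF_k=A_kd_k+\frac{b_k}2F_{k+1},\tag{10}$$

we obtain

$$\Phi_{k+1}+\frac{b_k}2F_{k+1}+\left(\frac{b_k}{\tau_k}-A_k\right)d_k\le\Phi_k+\frac{\delta b_k}{\tau_k}.$$

The coefficient of $d_k$ is zero if $d_k\le0$. If $d_k>0$, it is at least $1/(2L\tau_k^2)$ by (6). Summation gives (7). ∎

**Lemma 2.** *Let $z_0=u_0$ and $\tau_k\le1$ for $k<K$. Suppose that either $\delta=0$, or $b_k\ge1/L$ for all $k<K$. Then*

$$\|v_K\|^2\le4\Psi_K,\qquad\sum_{k<K}\tau_k\|v_k\|^2\le8\Psi_K.$$

*Proof.* We first show that

$$\tfrac12\|v_{k+1}\|^2\le\tfrac12\|w_k\|^2+A_kd_k^-+\frac{\delta b_k}{\tau_k}.\tag{11}$$

With $g=g_{k+1}$ we have $z_k-b_kg-u_{k+1}=w_k-(b_k-1/L)g$ and $u_{k+1}\in G_k$. If $b_k\ge1/L$, then (11) follows from (9) with $b=b_k-1/L$.

Otherwise $\delta=0$, and $v_{k+1}$ is the projection of $w_k+(1/L-b_k)g$ onto $\{v:\langle g,v\rangle\le0\}$. The component of $w_k$ along $g$ is first increased and then replaced by its minimum with zero, so its modulus does not grow. Hence $\|v_{k+1}\|\le\|w_k\|$, and (11) holds again.

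By (10),

$$A_kd_k^-=A_kd_k^++\frac{b_k}2F_{k+1}+A_kF_k-A_{k+1}F_{k+1}.$$

Thus (6) and (7) give $\sum_{k<K}A_kd_k^-\le\Psi_K+\Phi_0$. Also $\frac12\|w_k\|^2\le\frac12\|v_k\|^2-\tau_k\|w_k\|^2$ and $v_0=0$. Summing (11), we get

$$\tfrac12\|v_K\|^2+\sum_{k<K}\tau_k\|w_k\|^2\le2\Psi_K.$$

It remains to use $\|v_k\|\le2\|w_k\|$. ∎

**Lemma 3.** *If $\tau_k\le1$, then $\ln(A_{k+1}/A_k)\ge\tau_k/3$. If the iteration is also free, then $\sqrt{LA_{k+1}}\ge\sqrt{LA_k}+1/8$.*

*Proof.* By (6), $A_{k+1}\ge(1+\tau_k/2)A_k$. On $[0,1]$ we have $\ln(1+\tau/2)\ge\tau/3$ and $\sqrt{1+\tau/2}\ge1+\tau/5$. In a free iteration $\tau_k\sqrt{LA_k}=1/\sqrt2$. ∎

The following standard estimate provides a starting point.

**Lemma 4.** *In $M\ge1$ steps without ascent one can reach a point $x$ with $\|x-x^*\|\le1$ and $f(x)-f^*\le4M^{-\nu}$.*

*Proof.* For $\nu=0$ the origin is such a point. For $\nu>0$, while $g_k\ne0$, put

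$$x_{k+1}=x_k-t_kg_k,\qquad t_k\|g_k\|=(\|g_k\|/2)^{1/\nu}.$$

By (3),

$$F_k-F_{k+1}\ge\tfrac12t_k\|g_k\|^2=(\|g_k\|/2)^{1+1/\nu}.$$

Hence $\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le t_k(t_k\|g_k\|^2-2F_k)\le0$. So the distance stays at most one, and $\|g_k\|\ge F_k$. If $F_{k+1}>0$, convexity of $t\mapsto t^{-1/\nu}$ gives $F_{k+1}^{-1/\nu}\ge F_k^{-1/\nu}+2^{-1-1/\nu}$. Therefore $F_M\le2^{1+\nu}M^{-\nu}$. ∎

**Theorem 1.** *For every $\nu\in[0,1]$ there is $C$ such that, whenever $CN^{-(1+3\nu)/2}\le\varepsilon\le N^{-\nu}/2$,*

$$P(N,\varepsilon)=O\left(\Big(\frac{\sqrt{\ln Q}}N\Big)^{1+\nu}\right),\qquad S(N,\varepsilon)=\begin{cases}O(N^{-2}\ln^2Q),&\nu=1,\\ O(B),&\nu<1.\end{cases}$$

*The implied constants depend only on $\nu$.*

*Proof.* We take $C$ large. By (2), $N\ge2C$ is then large too. Put $M=\lfloor N/3\rfloor\ge N/4$ and make the $M$ steps of Lemma 4. Rename the resulting point $x_0$. Then $F_0\le16N^{-\nu}$, $\|x_0-x^*\|\le1$ and $\|g_0\|\le1$.

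In Parts 1 and 2 we have $L\ge1$. We take $z_0=u_0$ and $A_0=N^\nu$, so that $\Phi_0\le18$ and $\tau_k\le1$. We stop at the first $K$ with $A_K\ge\bar A=36/\varepsilon$ and output $x_K$. Put $T=3\ln(36Q)$. By Lemma 3, the iterations with $A_{k+1}<\bar A$ satisfy $\sum\tau_k\le T$, and at most $8\sqrt{L\bar A}$ of them are free.

In both parts we shall check that at most $M$ of these iterations are capped and that $L\bar A\le288N^2/C$. The total number of steps is then at most $2M+8\sqrt{L\bar A}+1\le N$.

*Part 1: the largest ascent.* Take

$$\delta=\frac\varepsilon{4N},\qquad L=2\delta^{-p},\qquad r=\frac{17\sqrt T}M,\qquad\theta_k=\frac r{\|v_k\|},$$

with $\theta_k=\infty$ if $v_k=0$. By (2), $L\bar A\le288N^2B/\varepsilon\le288N^2/C$. Since $\delta\le N^{-1-\nu}$, we also have $1/L\le N^{\nu-1}$.

We claim that $\tau_k\ge1/N$ for $k<K$. Suppose that this holds for all $t<k$. Then $b_t\ge A_0/N\ge1/L$ for these $t$, and

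$$\Psi_k\le18+2\delta NA_k=18+\varepsilon A_k/2.\tag{12}$$

For $k<K$ this is at most $36$. Lemma 2 gives $\|v_k\|\le12$, whence $\theta_k\ge1/N$. Also $(2LA_k)^{-1/2}\ge1/N$ for large $C$. The claim follows. So (12) holds for $k=K$ as well, and (7) gives $F_K\le\varepsilon$.

Suppose that $n_c$ of the iterations with $A_{k+1}<\bar A$ are capped. Summing over them and using Lemma 2 and the Cauchy–Schwarz inequality,

$$n_cr=\sum\tau_k\|v_k\|\le\Big(\sum\tau_k\Big)^{1/2}\Big(\sum\tau_k\|v_k\|^2\Big)^{1/2}\le\sqrt{288\,T}.$$

Hence $n_c\le M$.

By Step 3 and the choice of $z_0$, we have $\langle g_k,z_k-x_k\rangle\le0$. With $a=\|g_k\|/L$, Step 1 therefore gives

$$\langle g_k,x_{k+1}-x_k\rangle\le-La^2/2,\qquad\|x_{k+1}-x_k\|\le a+r.$$

Using (3), (4) and $2^\nu\le1+\nu$, we obtain

$$d_k\le-La^2/2+a^{1+\nu}+r^{1+\nu}\le\delta+r^{1+\nu}.$$

This is the bound on $P$.

*Part 2: the total ascent for $\nu=1$.* Take $\delta=0$, $L=1$ and $\theta_k=T/M$. Then $L\bar A\le36N^2/C$, and $\sum\tau_k\le T$ allows at most $M$ capped iterations. By (7), $F_K\le\varepsilon$ and $\sum d_k^+\le36T^2/M^2$.

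*Part 3: the total ascent for $\nu<1$.* We run the method in rounds, each of which halves the error bound. A round starts at the last evaluated point, where $F_0\le2\Delta$. Take

$$z_0=0,\quad A_0=1/\Delta,\quad\theta_k=\tau\le1,\quad\delta=\tau\Delta/4,\quad L=2\delta^{-p},$$

and stop at the first $K$ with $A_K\ge5/\Delta$. Suppose that

$$10L\tau^2\le\Delta.\tag{13}$$

Then $\tau_k=\tau$ throughout the round, and $K\le1+3\ln5/\tau\le6/\tau$ by Lemma 3. Since $\Phi_0\le5/2$, we have $\Psi_K\le5/2+\Delta A_K/2$. So (7) gives $F_K\le\Delta$.

Separating the last iteration, we also get $\sum b_k\le10/\Delta+1/(L\tau)$, whence $\Psi_K\le5+\delta/(L\tau^2)$. By (7), the total ascent of the round is at most

$$10L\tau^2+2\delta.\tag{14}$$

Let $J$ be the least integer with $2^J\ge16Q$. Make the rounds $i=J-1,\dots,0$ with

$$\Delta=2^i\varepsilon,\qquad\tau=\frac{D\,2^{pi/4}}N,\qquad\text{where }D=12\sum_{t\ge0}2^{-pt/4}.$$

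They take at most $N/2$ steps together and end with error at most $\varepsilon$, provided that $\tau\le1$ and (13) hold in each round.

The first condition holds for large $C$, because $2^i<16Q\le16N$. Further,

$$L\tau^2=2\cdot4^p\,\tau^{2-p}\Delta^{-p}\le8D^2B\,2^{-pi/2}.$$

By (2), this gives (13) when $C\ge80D^2$. It also shows that the first terms in (14) sum to $O(B)$. The values of $\Delta$ sum to at most $32N^{-\nu}$, so the second terms sum to $O(N^{-1-\nu}Q^{p/4})=O(B)$. ∎

We now impose the tolerance of [17] at every oracle call. Here the method needs neither $R$ nor the number of steps.

**Theorem 2.** *Let $\nu=1$, $L=H$ and $l>0$. Take $\delta=0$, $x_0=0$, $z_0=u_0$, $A_0=1/L$ and*

$$\theta_k=\frac{\sqrt{2l/L}}{(k+1)\|v_k\|}.$$

*Then for all $k\ge0$*

$$f(x_{k+1})\le f(x_k)+\frac l{(k+1)^2},\qquad f(x_k)-f^*\le64\,e^{12LR^2/l}\frac{LR^2}{(k+1)^2}.$$

*Proof.* Completing the square in (5) gives $d_k\le\frac L2\|x_{k+1}-u_k\|^2\le\frac L2\tau_k^2\|v_k\|^2$. This proves the first inequality.

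We have $F_0\le LR^2/2$ and $\|u_0-x^*\|\le R$, so $\Phi_0\le R^2$. By Lemma 2, $\sum\tau_k\|v_k\|^2\le8R^2$. Put $a_k=\sqrt{LA_k}/(k+1)$, so that $a_0=1$. In a free iteration, Lemma 3 gives $a_{k+1}\ge\min\{a_k,1/8\}$. In a capped iteration,

$$\tau_k+\frac{9L}{2l}\tau_k\|v_k\|^2\ge6\sqrt{\frac L{2l}}\,\tau_k\|v_k\|=\frac6{k+1}.$$

In this case Lemma 3 gives

$$\ln\frac{a_{k+1}^2}{a_k^2}\ge\frac{\tau_k}3-\frac2{k+1}\ge-\frac{3L}{2l}\tau_k\|v_k\|^2.$$

Consequently $a_k^2\ge e^{-12LR^2/l}/64$ for all $k$. By (7), $F_k\le R^2/A_k$, and the second inequality follows. ∎

## 4 Optimality of the Method

We use a resisting oracle built from a smoothed maximum of affine functions, as in [7, 12]. It has pieces of two kinds. *Ramps* are long shallow slopes, as in the Huber example of [5]. They lie in orthogonal directions at geometrically decreasing heights, as in the path length examples of [6]. *Walls* are erected whenever the method advances along a ramp too quickly, and each wall forces an ascent.

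For $\Lambda>0$, let $\mathcal H(\Lambda)$ consist of the functions $h=\max\{0,\ell_1,\dots,\ell_t\}$, where the pieces $\ell_i$ are affine and $\|\ell_i'\|\le\Lambda$. Fix $L>0$ and put $\omega=2\Lambda^2/L$. The *envelope* of $h$ is

$$f(x)=\min_u\Big\{h(u)+\frac L2\|u-x\|^2\Big\}.$$

We use the standard properties of this Moreau envelope. It is convex, its gradient is $L$-Lipschitz, and $f'(x)=L(x-u)\in\partial h(u)$ at the minimizing point $u$. In particular,

$$\|f'\|\le\Lambda,\qquad\max\{0,h-\omega/4\}\le f\le h.\tag{15}$$

**Lemma 5.** *Let $h\in\mathcal H(\Lambda)$, and let $\ell$ be affine with $\|\ell'\|\le\Lambda$ and $\ell(x)\le h(x)-\omega$. Then the envelopes of $h$ and $\max\{h,\ell\}$ have the same value and gradient at $x$.*

*Proof.* The minimizing point $u$ for $h$ satisfies $\|u-x\|\le\Lambda/L$. Hence $\ell(u)\le\ell(x)+\omega/2\le h(x)-\omega/2\le h(u)$. So $u$ remains the minimizing point, with the same value. ∎

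**Lemma 6.** *Let $m,q\ge1$ and $1\le j\le N$ be integers, and let $n\ge4N+3$. Let $\sigma,\rho,\Delta_1>0$ and $\Delta_i=4^{1-i}\Delta_1$ satisfy*

$$\sigma\le\Lambda/2,\qquad2\Delta_1\le\sigma\rho,\qquad\omega\le\Delta_{m+1}.\tag{16}$$

*Let $h_0\in\mathcal H(\Lambda)$ have at most $N$ nonzero pieces, and let $h_0(y_0)=0$. Suppose that an $N$-step method run on the envelope of $h_0$ has $h_0(x_k)\ge2\Delta_1$ for $k<j$.*

*Then there is $h\in\mathcal H(\Lambda)$ whose envelope $f$ has $f^*=0$ and a minimizer with*

$$\|x^*\|^2\le\|y_0\|^2+(m+1)\rho^2+16q\sigma^2\rho^2/\Lambda^2,\tag{17}$$

*and for the run of the method on $f$ at least one of the following holds:*

*(i) $d_k>\omega$ for at least $q$ indices $k\ge j$;*

*(ii) $\sum_{k=j}^{N-1}d_k^+\ge m\sigma\rho/4-3\omega N$;*

*(iii) $f(\hat x)\ge\Delta_{m+1}/2$.*

*Proof.* A *new direction* is a unit vector orthogonal to all points requested so far, including the current one. It must also be orthogonal to $y_0$, to the gradients of the pieces of $h_0$, and to all earlier new directions. At most $2N+1$ new directions will be used, so the dimension suffices.

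Answer the first $j$ calls using $h=h_0$, and begin in stage $i=0$. Each stage $i\ge1$ has a direction $e_i$. For such a stage put

$$\beta_k=\min_{t\le k}\big(f(x_t)-\sigma\langle e_i,x_t\rangle\big).$$

When $x_{k+1}$ is requested in stage $i$, do the following.

(a) If $i\ge1$ and $\beta_k+\sigma\langle e_i,x_{k+1}\rangle>f(x_k)+3\omega$, take a new direction $e$ and add to $h$ the wall

$$\beta_k-\omega+\sigma\langle e_i,x\rangle-\tfrac\Lambda2\langle e,x\rangle.$$

(b) If after this $h(x_{k+1})<2\Delta_{i+1}$, take a new direction $e_{i+1}$, add the ramp

$$\Delta_{i+1}\big(1-\langle e_{i+1},x\rangle/\rho\big),$$

and start stage $i+1$.

(c) Answer the call using the envelope of the current $h$.

Stop changing $h$ once $q$ walls have been added or stage $m+1$ has started.

*Consistency.* By (16), all added pieces have gradients of norm at most $\Lambda$. At an earlier point $x_t$, a new wall is at most $f(x_t)-\omega\le h(x_t)-\omega$. By (b), during stage $i$ all answered points satisfy $h(x_t)\ge2\Delta_{i+1}$. A new ramp equals $\Delta_{i+1}\le h(x_t)-\omega$ at these points. So by Lemma 5 earlier answers never change.

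*The cost of a wall.* If a wall is added at $x_{k+1}$, then (15) gives

$$f(x_{k+1})\ge\beta_k+\sigma\langle e_i,x_{k+1}\rangle-2\omega>f(x_k)+\omega.\tag{18}$$

Thus $q$ walls imply (i).

*The cost of a stage.* Let stage $i\ge1$ start at $x_a$ and stage $i+1$ start at $x_b$. For $a\le k\le b$ put $\chi_k=f(x_k)-\beta_k$, where $\beta_k$ refers to $e_i$. Then

$$\chi_{k+1}=\max\{\chi_k+d_k,\ \sigma\langle e_i,x_{k+1}\rangle\}.$$

If no wall is added, the second term is at most $\chi_k+3\omega$. If a wall is added, it is at most $\chi_k+d_k+2\omega$ by (18). In both cases

$$\chi_{k+1}\le\chi_k+d_k^++3\omega.$$

The points $x_0,\dots,x_a$ are orthogonal to $e_i$. Moreover, $f(x_a)<2\Delta_i$, while $f(x_t)\ge2\Delta_i-\omega/4$ for $t<a$. Hence $\chi_a\le\omega/4\le\sigma\rho/4$.

At $x_b$ the $i$-th ramp is below $2\Delta_{i+1}=\Delta_i/2$. So $\langle e_i,x_b\rangle>\rho/2$ and $\chi_b>\sigma\rho/2$. Therefore

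$$\sum_{k=a}^{b-1}(d_k^++3\omega)\ge\sigma\rho/4.$$

If stage $m+1$ starts, summation over the stages $1,\dots,m$ gives (ii).

*The output.* In the remaining case the run ends in a stage $i\le m$. Add the ramp with index $i+1$, taking $e_{i+1}$ orthogonal also to $\hat x$. The answers do not change, and $f(\hat x)\ge\Delta_{i+1}-\omega/4$. This gives (iii).

*The minimizer.* Put

$$x^*=y_0+\rho\sum_{\text{ramps}}e_i+\frac{4\sigma\rho}\Lambda\sum_{\text{walls}}e.$$

This point satisfies (17), and $h_0$ and all ramps vanish at it. A wall has there the value $\beta_k-\omega-\sigma\rho$. This is negative, since $\beta_k\le f(x_a)\le2\Delta_1\le\sigma\rho$, where $x_a$ starts the stage of that wall. By (15), $f(x^*)=0=f^*$. ∎

We shall apply Lemma 6 with

$$\Lambda=s^\nu/2,\qquad L=s^{\nu-1}/2,\qquad\omega=s^{1+\nu}\tag{19}$$

for some $s>0$. Then

$$\|f'(x)-f'(y)\|\le\min\{2\Lambda,L\|x-y\|\}\le(2\Lambda)^{1-\nu}L^\nu\|x-y\|^\nu\le\|x-y\|^\nu.$$

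So $f\in\mathcal F_\nu$ whenever the right-hand side of (17) is at most one.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\nu\in[0,1]$ and $N^{-(1+3\nu)/2}\le\varepsilon\le10^{-8}N^{-\nu}$,*

$$P(N,\varepsilon)\ge c\Big(\frac{\sqrt{\ln Q}}N\Big)^{1+\nu},\qquad S(N,\varepsilon)\ge\begin{cases}cN^{-2}\ln^2Q,&\nu=1,\\ cB,&\nu<1.\end{cases}$$

*Proof.* Fix an $N$-step method that guarantees accuracy $\varepsilon$. By (2), $10^8\le Q\le N$ and $B\le\varepsilon$. We apply Lemma 6 twice. Both times we use (19) and

$$j=1,\quad2\Delta_1=\sigma\rho,\quad h_0(x)=\max\{0,\sigma(\rho-\langle e_0,x\rangle)\},\quad y_0=\rho e_0,$$

where $e_0$ is a unit vector.

*Many ramps.* Take

$$m=q=\lfloor\log_{64}Q\rfloor,\qquad s=\frac{\sqrt m}{200N},\qquad\sigma=\frac\Lambda2,\qquad\rho=\frac1{3\sqrt m}.$$

Then $m\ge(\ln Q)/6$ and $m4^m\le8^m\le\sqrt Q\le N$. The right-hand side of (17) equals $(5m+2)/(9m)<1$. We have $\Delta_{m+1}=s^\nu/(24\sqrt m\,4^m)$, so

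$$\frac\omega{\Delta_{m+1}}=\frac{24m4^m}{200N}<1,\qquad\Delta_{m+1}\ge\frac{N^{-\nu}}{4800\sqrt Q}=\frac{\varepsilon\sqrt Q}{4800}>2\varepsilon.$$

Thus (16) holds and (iii) is impossible. Moreover,

$$\frac{m\sigma\rho}4=\frac{\sqrt m\,s^\nu}{48}=\frac{200}{48}\,\omega N>4\omega N.\tag{20}$$

So (ii) implies $\sum d_k^+>\omega N$. In both cases (i) and (ii), the largest ascent exceeds $\omega$ and the total ascent exceeds $m\omega$. This proves the bound on $P$, and the bound on $S$ for $\nu=1$.

*Many walls.* Take

$$m=1,\quad s=(\varepsilon/N)^{1/(1+\nu)},\quad\sigma=100\varepsilon,\quad\rho=1/5,\quad q=\lfloor\Lambda^2/\sigma^2\rfloor.$$

Then $\omega=\varepsilon/N$, $\Delta_2=5\varepsilon/2$ and $\Lambda/\sigma=Q^{1/(1+\nu)}/200\ge50$. Hence (16) holds. The right-hand side of (17) is at most $19/25$, and (iii) is again impossible.

In case (ii) the total ascent is at least $5\varepsilon-3\varepsilon\ge B$. In case (i) it exceeds

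$$q\omega\ge\frac{Q^{2/(1+\nu)}\,\varepsilon}{8\cdot10^4\,N}=\frac B{8\cdot10^4}.$$

This proves the remaining bound. ∎

Finally, we show that the order of the tolerance in Theorem 2 cannot be reduced.

**Theorem 4.** *Let $\nu=1$, and let $\eta_k\ge0$ be nonincreasing with $\liminf k^2\eta_k=0$. Suppose that a deterministic method satisfies $f(x_{k+1})\le f(x_k)+\eta_k$ at all oracle calls, for all $f\in\mathcal F_1$. Let $\hat x_N$ be its output after $N$ steps. Then*

$$\limsup_{N\to\infty}\ N^2\sup_{f\in\mathcal F_1}\big(f(\hat x_N)-f^*\big)=\infty.$$

*Proof.* Fix an integer $\kappa\ge2$, and let $N=\kappa j$ and $n=4N+3$. Use (19) with $s=1/(200N)$, so that $L=1/2$ and $\omega=s^2$. Take $m=q=1$, $\sigma=\Lambda/2$ and $\rho=1/3$. By assumption, there are arbitrarily large $j$ with $\eta_j\le\omega$.

We build $h_0$ so that the first ramp stays hidden during the first $j$ calls. Put $\Lambda_0=j^{-3/2}/16$ and $\omega_0=2\Lambda_0^2/L=j^{-3}/64$. When $x_k$ is requested, $k<j$, add the piece

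$$(2j-k)\omega_0-\Lambda_0\langle\bar e_k,x\rangle.$$

Here $\bar e_k$ is a unit vector orthogonal to $x_0,\dots,x_k$ and to the earlier vectors $\bar e_t$. Lemma 5 with $\Lambda_0$ shows that earlier answers do not change.

The resulting function satisfies $h_0(x_k)\ge j\omega_0$ for $k<j$. It vanishes at $y_0=8j\Lambda_0\sum_{k<j}\bar e_k$, and $\|y_0\|^2=1/4$. Put $2\Delta_1=j\omega_0$, so that $\Delta_2=1/(512j^2)\ge\omega$. For large $j$ we also have $\Lambda_0\le\Lambda$ and $2\Delta_1\le\sigma\rho$. So Lemma 6 applies, and the right-hand side of (17) equals $1/4+2/3<1$.

Inequality (20) holds with $m=1$. Hence each of (i) and (ii) gives an index $k\ge j$ with $d_k>\omega\ge\eta_k$, which is excluded. So (iii) holds:

$$f(\hat x_N)-f^*\ge\frac1{1024j^2}=\frac{\kappa^2}{1024N^2}.$$

Since $\kappa$ is arbitrary, the theorem follows. ∎

*Remark 3.* If $\eta_k$ is nonincreasing and $\liminf k^2\eta_k>0$, then $\eta_k\ge l/(k+1)^2$ for some $l>0$ and all $k$. So Theorems 2 and 4 together give the criterion stated in the abstract. The lower bounds use deterministic methods and dimension $n\ge4N+3$. Randomized methods and fixed dimension are not treated here.
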